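# The max-flow min-cut ratio for directed multicommodity flows with a given number of paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider directed multicut with unit vertex capacities, on graphs with $n$ vertices in which each source is joined to its sink by at most $\mu$ simple paths. For every fixed $c<1/4$ and all $1\le\mu\le\exp(n^c)$, we prove that the worst ratio of minimum multicut to maximum flow is $(1+o(1))\ln(n\mu)$. The examples are acyclic, and for $c<1/5$ they can be taken layered. This limits two bounds of Hajiaghayi and Leighton. Their bound $\ln M$, for instances with $M$ source-sink paths, cannot be improved by a constant factor. Their exponent $1/3$ for layered graphs cannot be brought below $1/5$.

In undirected graphs, cuts and multicommodity flows agree up to a logarithmic factor, a phenomenon discovered by Leighton and Rao [10]. Directed graphs behave differently. With $k$ commodities the ratio of minimum multicut to maximum flow can approach $k$, by an example of Saks, Samorodnitsky and Zosin [12]. With $n$ vertices it can be $\tilde\Omega(n^{1/7})$, by an example of Chuzhoy and Khanna [6] (see also [4]). Gupta's upper bound $O(\sqrt n)$ [7] was lowered to $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and recently to $n^{1/3+o(1)}$ by Bodwin and Samborska [5].

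Hajiaghayi and Leighton [8, Corollary 2.2] looked at another parameter, the number $M$ of source-sink paths. A multicut solves a set cover problem on these paths, so the ratio is at most about $\ln M$. They inferred that a polynomial ratio needs exponentially many paths. This argument ignores the graph, and one might expect it to be wasteful: two paths that meet can be spliced, which has no counterpart in a general set system. They also proved the bound $O(n^{1/3})$ for layered graphs with all sources in the first layer and all sinks in the last. For such graphs, their reduction from acyclic graphs turns the example of [6] into a lower bound with exponent $1/21$.

In this paper we determine how the ratio depends on the number of paths, including the leading constant. As in [8], vertices have unit capacity. If each of $k$ pairs has at most $\mu$ paths, set cover gives roughly $\ln(\mu k)$. We first improve this to $(1+o(1))\ln(\mu\sqrt k)$, which is at most $(1+o(1))\ln(n\mu)$. Our main result is a matching acyclic example for every $\mu\le\exp(n^c)$, where $c<1/4$ is fixed. At one end of this range paths are unique, and the worst ratio is $(\frac12+o(1))\ln k$, half of the set cover bound. At the other end the ratio is polynomial, larger than that of [6], and equal to $(1-o(1))\ln M$. Finally, we carry the examples over to layered graphs when $c<1/5$.

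Several ingredients come from earlier work. Forcing unique paths by vectors in convex position goes back to Behrend [2] and Hesse [9]. Placing random gadgets along such paths is the method of Chuzhoy and Khanna [6], whose analysis loses logarithmic factors. Letting paths of nearby directions share long stretches is an idea that Bodwin and Hoppenworth [3] used for shortcut sets. Our upper bound samples vertices near both ends of each path, as in the shortcutting argument attributed to Ullman and Yannakakis [13].

## 1 Cutting pairs with few paths

An *instance* is a directed graph on $n$ vertices with $k\le n^2$ distinct source-sink pairs. A *demand path* is a simple path from a source to its sink, and we assume that one exists. A *multicut* is a set of vertices, terminals allowed, that meets every demand path. By duality, the maximum flow under unit vertex capacities is

$$F=\min\Big\{\sum_v x_v:\ x\ge0,\ \sum_{v\in P}x_v\ge1\text{ for every demand path }P\Big\}.\tag{1}$$

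Note that $F\ge 1$. The *ratio* of the instance is the size of a minimum multicut divided by $F$. We use the set cover bound [11] in the following standard form.

**Lemma 1.1.** *Suppose nonnegative vertex weights $y$ of total $Y$ give weight at least 1 to each of $M$ sets. For every $\lambda\ge0$, some set of at most $\lambda Y+Me^{-\lambda}$ vertices meets them all.*

*Proof.* Take each $v$ independently with probability $1-e^{-\lambda y_v}$, and add one vertex from each set that was missed. The expected size is at most the stated bound. □

**Theorem 1.2.** *Suppose each of the $k$ pairs has at most $\mu$ demand paths, and let $\Lambda=\ln(\mu\sqrt k)$. Then the ratio is at most $\Lambda+O(\ln(\Lambda+2))$.*

*Proof.* Let $x$ be optimal for (1). There are $M\le k\mu\le e^{2\Lambda}$ demand paths. If $F\ge\sqrt k$, Lemma 1.1 with $\lambda=\Lambda$ gives a multicut of size at most $\Lambda F+\sqrt k\le(\Lambda+1)F$. So assume $F<\sqrt k$.

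Put $\delta=1/(2\Lambda+4)$ and $A=(2\Lambda+4)^2$. The *head* of a demand path is its shortest prefix of weight at least $\delta$, and the *tail* is its shortest such suffix. Lemma 1.1, with weights $x/\delta$ and $\lambda=\ln(2M)$, gives a set $S$ of at most $AF$ vertices meeting all heads and tails.

Assign to each demand path $P$ a vertex $u\in S$ of its head and a vertex $v\in S$ of its tail. Let $\mathrm{out}(P)$ be the set of vertices of $P$ strictly before $u$ or strictly after $v$. It has weight less than $2\delta<1$, so $u$ does not come after $v$.

For each pair $(u,v)$ that occurs, fix one path $P_{uv}$ to which it is assigned. Form the sets $V(R)\setminus\mathrm{out}(P_{uv})$, where $R$ runs over the simple paths with the same ends as $P_{uv}$. Altogether we obtain at most $|S|^2\mu\le A^2Fe^\Lambda$ sets, each of weight at least $1-2\delta$.

Every demand path $P$ contains one of these sets. Indeed, let $(u,v)$ be assigned to $P$. Follow $P_{uv}$ to $u$, then $P$ to $v$, and then $P_{uv}$ to its end. This walk contains a simple path $R$ with the same ends, and $V(R)\setminus\mathrm{out}(P_{uv})\subseteq V(P)$.

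Now apply Lemma 1.1 to these sets, with weights $x/(1-2\delta)$ and $\lambda=\Lambda+2\ln A$. We get a multicut of size at most $\big(\frac{\Lambda+2}{\Lambda+1}(\Lambda+2\ln A)+1\big)F$. □

## 2 Examples with polynomially many paths

A *system* is an acyclic graph with a nonempty list of *bundles*. A bundle consists of a set of sources and a set of sinks. Its *routes* are all paths in the graph from one of its sources to one of its sinks. The system has *length* $m$ if every route has at least $m$ vertices. It has *multiplicity* $\mu$ if every bundle has at most $\mu$ routes. Its *size* $N$ is its number of vertices, and its *depth* is the largest number of vertices on any path.

A bundle *survives* a vertex set $X$ if one of its routes avoids $X$. The system is *$(\varepsilon,p)$-robust* if at least a fraction $p$ of the bundles survive each $X$ with $|X|\le\varepsilon N$. It is *$(\varepsilon,p)$-robust on average* if the expected surviving fraction is at least $p$ for every random $X$ with $\mathbb E|X|\le\varepsilon N$. By Markov's inequality, an $(\varepsilon,p)$-robust system is $((1-\delta)\varepsilon,\delta p)$-robust on average.

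A system becomes an instance when we pair each source of a bundle with each sink of that bundle. Every pair then has at most $\mu$ paths, and the constant solution $1/m$ shows that $F\le N/m$. Hence

$$\text{an }(\varepsilon,p)\text{-robust system of length }m\text{ with }p>0\text{ has ratio at least }\varepsilon m.\tag{2}$$

We use the Chernoff bound in this form: a sum of independent indicators with mean at least $E$ is below $E/2$ with probability at most $e^{-E/8}$.

Our first operation joins bundles in series.

**Lemma 2.1.** *Let $H$ be a system of size $N_0$, length $m$ and multiplicity $\mu$ that is $(\varepsilon,p)$-robust on average, with $p>0$. For an integer $B\ge1$, put $T=\lceil2B^2/p\rceil$ and $D=16TN_0p^{-B}$. There is an $(\varepsilon,p^B/4)$-robust system of length $Bm$, multiplicity $\mu^B$ and depth at most $TN_0$, whose size $N$ satisfies*
$$\ln N\le\ln(N_0D)+O\big(\sqrt{\ln D\,\ln T}\big).$$

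*Proof.* Let $d=\lceil\sqrt{\ln D/\ln T}\rceil$, $r=\lceil D^{1/d}\rceil$ and $Y=\mathbb Z_{Tr}^d\times\mathbb Z_{Tdr^2}$. Place a copy of $H$ at each *site* $(\tau,y)\in\{1,\dots,T\}\times Y$. Then $N=N_0T|Y|$, and the size bound follows from $\ln r\le(\ln D)/d+\ln2$.

For a *direction* $a\in\{0,\dots,r-1\}^d$, write $g(a)=(a,|a|^2)$, where $|\cdot|$ is the Euclidean norm. For $b\in Y$, the *line* $(a,b)$ consists of the $T$ sites $(\tau,b+\tau g(a))$. Each site lies on exactly one line of each direction.

Independently for each line, choose $B$ distinct sites on it at random, and a random bundle of $H$ at each of them. Order these bundles by $\tau$, and add all edges from the sinks of each to the sources of the next. The bundle of the line has the sources of the first and the sinks of the last. New edges increase $\tau$, so the graph is acyclic and has the stated depth.

Consider a route of a line of direction $a$. Suppose its $i$th new edge comes from a line of direction $a_i$ and increases $\tau$ by $\ell_i$. Then $\sum\ell_ig(a_i)=(\sum\ell_i)g(a)$ in $Y$. All coordinates on both sides are nonnegative and smaller than their moduli, so the equality holds over the integers. It follows that $\sum\ell_i|a_i-a|^2=0$. Thus the route uses only new edges of its own line, and it is a concatenation of routes of the $B$ chosen bundles. This gives the length and the multiplicity.

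Fix $X$ with $|X|\le\varepsilon N$. For each site, consider the fraction of bundles of its copy that survive $X$. The average of this fraction over all sites is at least $p$. Let $\sigma$ be its average over one line, and draw the sites of that line one at a time. Given the earlier draws, the next site has expected fraction at least $\sigma-B/T$. So the bundle of the line survives with probability at least $\max\{0,\sigma-B/T\}^B$. By convexity, the average of these probabilities over all lines is at least $(p-B/T)^B\ge p^B/2$.

There are at least $D|Y|$ lines. The surviving fraction is therefore below $p^B/4$ with probability at most $\exp(-D|Y|p^B/16)=e^{-N}$. There are at most $2^N$ sets $X$, so some outcome works for all of them. □

From now on, $\delta\in(0,1/10]$ is a constant, and implicit constants may depend on it. For an integer $B\ge1$, put
$$\varepsilon=(1-\delta)^2\delta,\qquad \kappa=B\ln\frac1{1-\delta}+\ln4 .$$
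Since $\ln\frac1{1-\delta}\le\frac\delta{1-\delta}$, we have
$$\varepsilon B\ge(1-\delta)^4\kappa\qquad\text{whenever }\kappa\ge(\ln4)/\delta.\tag{3}$$
The next lemma trades multiplicity against the probability of survival, and loses only a constant factor.

**Lemma 2.2.** *For all integers $B\ge1$ and $1\le w\le e^\kappa$, there is a system of length $B$ and multiplicity $w$ that is $(\varepsilon,\delta^2we^{-\kappa}/4)$-robust on average. Its size and its number of bundles are $e^{O(\kappa)}$.*

*Proof.* A single vertex, serving as both source and sink, is $(\delta,1-\delta)$-robust on average. Lemma 2.1 turns it into a $(\delta,e^{-\kappa})$-robust system of length $B$, multiplicity 1 and size $e^{O(\kappa)}$.

Take $w$ disjoint copies of this system, with $N$ vertices in all. Form a random bundle by choosing one bundle in each copy and taking the union of their sources and the union of their sinks. It has at most $w$ routes. If $|X|\le(1-\delta)\delta N$, then $X$ has density at most $\delta$ in at least $\delta w$ copies. So the random bundle survives with probability at least
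$$1-\exp(-\delta we^{-\kappa})\ge q:=\delta we^{-\kappa}/2.$$
Keep $\lceil8N/q\rceil$ independent random bundles. By the Chernoff bound and a union bound over $X$, some outcome is $((1-\delta)\delta,q/2)$-robust. It is then $(\varepsilon,\delta q/2)$-robust on average. □

**Theorem 2.3.** *For all sufficiently large $n$ and all $1\le\mu\le n^{1/\delta}$, there is a system of multiplicity $\mu$ and ratio at least $(1-\delta)^6\ln(n\mu)$, whose size times depth is at most $n$.*

*Proof.* Put $\Lambda=\ln(n\mu)\le(2/\delta)\ln n$ and $\beta=(\ln\mu)/\Lambda$. Choose a constant $B$ with $\kappa\ge2\delta^{-2}\ln(8/\delta^2)$. Lemma 2.2 with $w=\lfloor e^{\beta\kappa}\rfloor$ gives a system $H$ of constant size that is $(\varepsilon,p)$-robust on average, where
$$\ln(1/p)\le(1-\beta+\delta^2/2)\kappa.$$

Use Lemma 2.1 to join $B'=\lfloor(1-\delta)\Lambda/\kappa\rfloor$ bundles of $H$ in series. The multiplicity is $w^{B'}\le e^{\beta\Lambda}=\mu$. We have $T=O(\ln^2n)$ and
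$$B'\ln(1/p)\le(1-\delta)\big(\ln n+\delta^2\Lambda/2\big)\le(1-\delta^2)\ln n.$$
So size times depth is at most $n^{1-\delta^2+o(1)}$. By (2) and (3), the ratio is at least $\varepsilon BB'\ge(1-\delta)^6\Lambda$ for large $n$. □

## 3 Examples with exponentially many paths

The size in Lemma 2.1 is exponential in the number of bundles joined. We now join $\ell$ bundles at the cost of a factor of roughly $\ell^4$ in size. In exchange, a route gets to choose which bundles it passes through. What matters for the leading constant is that these choices add only a polylogarithmic factor to the multiplicity for each bundle traversed.

**Lemma 3.1.** *For every integer $J\ge1$ and every $\alpha\in(0,1]$ there is a constant $c_0$ with the following property. Let $H$ be a system of size $N_0$, length $m$ and multiplicity $\mu$, with $C$ bundles, that is $(\varepsilon,\alpha)$-robust on average. For each integer $h\ge2$, there is an $(\varepsilon,\alpha4^{-J})$-robust system with*

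- *length $h^Jm$ and multiplicity $(c_0\mu\ln^2h)^{h^J}$;*
- *size at most $c_0N_0C^9(h\ln h)^{4J+5}$ and depth at most $c_0N_0h^J$.*

*Proof.* We nest $J$ levels of blocks. A route through a block must visit $h$ of its children, of ranks $1,\dots,h$ in turn. The same children are shared by many parents, which rank them differently, and this makes the system robust. A potential function prevents a route from using the edges of the wrong parent.

**Parameters.** Put
$$\beta=\frac{\alpha}{6\cdot4^J},\qquad K=\lceil h/\beta\rceil,\qquad\omega=\lceil(\ln h+28)/\beta\rceil .$$
Let $\rho$ be the least positive multiple of 4 with $\rho^2\ge h\omega$, so that $K\le\rho^2=O(h\ln h)$. Put $P=25JC\rho$. Let $U=\{0,\dots,\rho-1\}^2$, and call the elements of $\{0,\dots,\rho/4-1\}^2$ *digits*.

For each digit $t$ we fix disjoint sets $U_{t,1},\dots,U_{t,h}\subseteq U$, each of size $\omega$, with the following property.

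$(*)$ *If $Z\subseteq U$ and $|Z|\ge\beta|U|$, then for at least half of the digits $t$, the set $Z$ meets all of $U_{t,1},\dots,U_{t,h}$.*

To find them, choose the sets at random, independently for different digits. For a fixed $Z$, a digit fails with probability at most $he^{-\beta\omega}<2^{-40}$. So more than half of the $\rho^2/16$ digits fail with probability at most $2^{\rho^2/16}\,2^{-20\rho^2/16}<2^{-\rho^2}$. A union bound over $Z$ gives $(*)$.

**Blocks.** We first build an infinite graph. It has a copy of $H$ at each site $(\tau,y)$, with *time* $\tau\in\{0,\dots,K^J-1\}$ and *position* $y\in\mathbb Z^3$. For $0\le j\le J$, a *$j$-window* is an interval of $K^j$ times that starts at a multiple of $K^j$.

A *0-type* is a vector $a_0=(\nu,0)$ with $\nu\in\{0,\dots,C-1\}$. A *$j$-type* is a vector $a_j=\rho a_{j-1}+t$, where $a_{j-1}$ is a $(j-1)$-type and $t$ is a digit. A $j$-type determines its *ancestors* $a_0,\dots,a_{j-1}$, and its coordinates lie in $[0,C\rho^j)$. For $a,u\in\mathbb Z^2$, define
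$$g_i(a)=(\rho^ia,\ |a|^2),\qquad e_i(a,u)=(\rho^{i-1}u,\ 2\langle a,u\rangle),\qquad L_i=(\rho^i\mathbb Z)^2\times\mathbb Z .$$

A *$j$-block* is a triple $(a_j,W,b)$ consisting of a $j$-type, a $j$-window and an *offset* $b\in L_j$. Its sites are the pairs $(\tau,y)$ with $\tau\in W$ and
$$y=b+\sum_{i=1}^j\Big(P\lfloor\tau/K^{i-1}\rfloor\,g_i(a_i)+e_i(a_{i-1},u_i)\Big),\qquad u_1,\dots,u_j\in U.\tag{4}$$
Given $a_j$, $\tau$ and $y$, expansion in base $\rho$ in the first two coordinates shows that (4) has exactly one solution $u_1,\dots,u_j,b$. Hence the $j$-blocks of any one type partition the sites.

For $j\ge1$, fixing a $(j-1)$-window in $W$ and the value of $u_j$ selects a $(j-1)$-block of type $a_{j-1}$. We call these $K\rho^2$ blocks the *children*. If $a_j=\rho a_{j-1}+t$, a child has *rank* $r$ when $u_j\in U_{t,r}$. Some children may have no rank.

Each block has a bundle. The bundle of the 0-block $((\nu,0),\{\tau\},y)$ is bundle number $\nu$ of the copy at $(\tau,y)$. For $j\ge1$, a $j$-block takes as its sources all sources of its children of rank 1, and as its sinks all sinks of its children of rank $h$. It also creates all edges from the sinks of a child of rank $r$ to the sources of a child of rank $r+1$ in a later $(j-1)$-window. We call these *$j$-edges of type $a_j$*. If several blocks create the same edge, we attribute it to one of them. These edges increase time, so the graph is acyclic and has depth at most $K^JN_0$. The bundles of our system are those of the $J$-blocks.

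By (4), two sites $(\tau,y)$ and $(\tau',y')$ of a $j$-block of type $a_j$ satisfy
$$y'-y=\sum_{i=1}^j\big(Pn_ig_i(a_i)+e_i(a_{i-1},v_i)\big),\qquad n_i=\lfloor\tau'/K^{i-1}\rfloor-\lfloor\tau/K^{i-1}\rfloor,\tag{5}$$
for some $v_i$ with $\|v_i\|_\infty<\rho$. For the ends of a $j$-edge, $n_i\ge1$ when $i\le j$, and $n_i=0$ when $i>j$.

**Routes use only their own types.** Fix a $J$-type $a_J$ with ancestors $a_i$. Call a $j$-edge *proper* if its type is $a_j$. Edges inside copies of $H$ are also proper. We claim that routes of $J$-blocks of type $a_J$ use only proper edges.

Let $\theta=a_J/\rho^J$. For $0\le i\le J$ we have $\rho^i\theta-a_i\in[0,1/4)^2$. Thus $|a_i-\rho^i\theta|^2\le1/8$, and every other integer point is at distance at least $3/4$ from $\rho^i\theta$. The linear map $\varphi(y)=y_3-2\langle\theta,(y_1,y_2)\rangle$ satisfies
$$\varphi(g_i(a))=|a-\rho^i\theta|^2-|\rho^i\theta|^2,\qquad\varphi(e_i(a,v))=2\langle a-\rho^{i-1}\theta,\,v\rangle .$$
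Define the *potential* of a site as $\varphi(b)$, where $b$ is the offset of the $J$-block of type $a_J$ containing it. A proper edge stays in one such block, so it preserves the potential.

Now take a $j$-edge of type $a'_j\ne a_j$, and let $a'_i$ be the ancestors of $a'_j$. Express its displacement by (5) for the type $a'_j$, with vectors $v'_i$. Compare this with (4) for the type $a_J$ at its two ends. The potential changes by
$$P\sum_{i=1}^jn_i\big(|a'_i-\rho^i\theta|^2-|a_i-\rho^i\theta|^2\big)+2\sum_{i=1}^j\langle a'_{i-1}-\rho^{i-1}\theta,v'_i\rangle-2\sum_{i=1}^J\langle a_{i-1}-\rho^{i-1}\theta,v_i\rangle,$$
where all $v_i$ and $v'_i$ have norm at most $3\rho/2$.

Put $R=\max_{1\le i\le j}|a'_i-\rho^i\theta|$, so that $R\ge3/4$. Every summand in the first term is nonnegative, and hence that term is at least $P(R^2-1/8)\ge PR/2$. Since $|a'_0-\theta|\le C$, the first vector in each inner product has norm at most $\max\{R,C\}\le2CR$. There are at most $2J$ inner products. So the other two terms together have absolute value at most $12JC\rho R<PR/2$.

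Thus every improper edge strictly increases the potential. The two ends of a route have equal potential, and the claim follows.

**Length and multiplicity.** For $j\ge1$, consider a route of a $j$-block of type $a_j$ that uses only proper edges. It stays in one $j$-window, so it uses no $i$-edge with $i>j$. Only a $j$-edge can take it out of a child, and each $j$-edge raises the rank by one. Hence it is a concatenation of proper routes of $h$ children, of ranks $1,\dots,h$, in increasing windows.

There are at most $2^K\omega^h$ such sequences of children. By induction, every route of a $J$-block has at least $h^Jm$ vertices, and the number of routes is at most
$$\mu^{h^J}(2^K\omega^h)^{1+h+\dots+h^{J-1}}\le\big(4^{K/h}\omega^2\mu\big)^{h^J}.$$
This is the stated multiplicity, because $K/h=O(1)$ and $\omega=O(\ln h)$.

**Making the graph finite.** Each coordinate of the $i$th summand in (5) has absolute value at most $3PC^2\rho^{2i}\max\{1,|n_i|\}$. Inside a $J$-block we have $|n_i|\le K^{J-i+1}\le\rho^{2(J-i+1)}$. Along a path, the same bound holds for the sum of the $n_i$ over all edges, and an edge has an $i$th summand only if $n_i\ge1$. So if two sites lie in one $J$-block or on one path, their positions differ in each coordinate by at most
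$$\Delta=3JPC^2\rho^{2J+2}.$$

Let $Q=3\Delta$. This is a multiple of $\rho^J$, so the construction is invariant under translation by $Q\mathbb Z^3$. Reduce all positions and offsets modulo $Q$. A route of a $J$-block in the quotient lifts to a path from a source of that block to a translate of one of its sinks by some $Qz$, with $z\in\mathbb Z^3$. Then $\|Qz\|_\infty\le2\Delta$, so $z=0$. The bounds on length and multiplicity therefore hold in the quotient. Its size is
$$N_0K^JQ^3=O(N_0C^9\rho^{8J+9})=O\big(N_0C^9(h\ln h)^{4J+5}\big).$$

**Robustness.** Let $X$ have density at most $\varepsilon$ in the quotient. Call a block *alive* if its bundle survives $X$. We show by induction that at least a fraction $\alpha_j=\alpha4^{-j}$ of the $j$-blocks are alive. For $j=0$ this is the hypothesis on $H$.

Let $j\ge1$. Partition the $(j-1)$-blocks into *rows*
$$\{(a_{j-1},W',b'+e_j(a_{j-1},u)):u\in U\},\qquad b'\in L_j.$$
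Since $g_j(a_j)\in L_j$, the children of a $j$-block in one $(j-1)$-window form a row. Conversely, a row and a digit $t$ determine exactly one such $j$-block of type $\rho a_{j-1}+t$. So pairs (row, digit) correspond bijectively to pairs ($j$-block, one of its $K$ subwindows). Call the latter pair *complete* if the subwindow contains an alive child of every rank.

In at least a fraction $\alpha_{j-1}-\beta$ of the rows, at least $\beta|U|$ members are alive. By $(*)$, at least a fraction $(\alpha_{j-1}-\beta)/2$ of the pairs are complete. So the fraction of $j$-blocks with at least $\beta K\ge h$ complete subwindows is at least
$$(\alpha_{j-1}-\beta)/2-\beta\ge\alpha_j.$$
Each of these blocks is alive, since we can use an alive child of rank $r$ in its $r$th complete subwindow. □

We can now prove the main result.

**Theorem 3.2.** *Fix $0<\gamma<1/5$. For all sufficiently large $n$ and all $1\le\mu\le\exp(n^{1/4-\gamma})$, there is an acyclic instance with at most $n$ vertices, at most $\mu$ paths per pair, and ratio at least $(1-\gamma)\ln(n\mu)$. If $\mu\le\exp(n^{1/5-\gamma})$, its number of vertices times its depth is at most $n$.*

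*Proof.* Let $\delta=\gamma/10$. Theorem 2.3 covers $\mu\le n^{1/\delta}$. So assume $\mu>n^{1/\delta}$, which gives $\ln\mu\ge(1-\delta)\ln(n\mu)$.

Take $B=\lceil\sqrt{\ln n}\rceil$, so that $\kappa=\Theta(\sqrt{\ln n})$. Lemma 2.2 with $w=\lfloor e^\kappa\rfloor$ gives a system $H$ that is $(\varepsilon,\delta^2/8)$-robust on average, with $n^{o(1)}$ vertices and bundles. Apply Lemma 3.1 to $H$ with $J=\lceil1/\gamma\rceil$ and with the largest integer $h$ satisfying $h^J\le(1-\delta)(\ln\mu)/\kappa$. Then $h\le n$, and $h$ tends to infinity with $n$, uniformly in $\mu$. Thus $h^J\ge(1-\delta)^2(\ln\mu)/\kappa$ for large $n$.

The logarithm of the multiplicity is at most $h^J(\kappa+O(\ln\ln n))\le\ln\mu$. By (2) and (3), the ratio is at least
$$\varepsilon Bh^J\ge(1-\delta)^6\ln\mu\ge(1-\gamma)\ln(n\mu).$$
The size is at most $n^{o(1)}(\ln\mu)^{4+5\gamma}$, and the depth is at most $n^{o(1)}\ln\mu$. Both size claims follow, since $(\frac14-\gamma)(4+5\gamma)<1$ and $(\frac15-\gamma)(5+5\gamma)<1$. □

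**Corollary 3.3.** *Fix $0<c<1/4$.*

1. *Uniformly for $1\le\mu\le\exp(n^c)$, the largest ratio of an instance with at most $n$ vertices and at most $\mu$ paths per pair is $(1+o(1))\ln(n\mu)$.*
2. *The largest ratio of an instance with at most $k$ pairs, each having a unique path, is $(\frac12+o(1))\ln k$.*
3. *The least total number of demand paths in an instance with at most $n$ vertices and ratio at least $n^c$ is $\exp((1+o(1))n^c)$.*

*Proof.* The first part follows from Theorems 1.2 and 3.2, since $k\le n^2$ and $\gamma$ can be arbitrarily small. For the second, use the same theorems with $\mu=1$, taking $n=\lfloor\sqrt k\rfloor$ in Theorem 3.2.

For the third, Lemma 1.1 shows that an instance with $M$ demand paths has ratio at most $1+\ln M$. Conversely, for small $\gamma$, Theorem 3.2 with $\mu=\lceil\exp(n^c/(1-\gamma))\rceil$ gives ratio at least $n^c$ with $M\le n^2\mu$. □

We note that, by the third part, the term $\ln M$ in [8, Corollary 2.2] cannot be replaced by $(1-\gamma)\ln M$ for any fixed $\gamma>0$.

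## 4 The bound is tight even for layered graphs

Call an instance *layered* if its vertices are partitioned into ordered layers, every edge goes from one layer to the next, all sources are in the first layer, and all sinks are in the last.

**Theorem 4.1.** *Fix $0<\gamma<1/5$. For all sufficiently large $n$ and all $1\le\mu\le\exp(n^{1/5-\gamma})$, there is a layered instance with at most $n$ vertices, at most $\mu$ paths per pair, and ratio at least $(1-\gamma)\ln(n\mu)$. In particular, layered instances can have ratio $n^{1/5-o(1)}$.*

*Proof.* Take the instance of Theorem 3.2, and let $d$ be its depth. Let $\ell(v)$ be the largest number of vertices on a path ending at $v$. Replace each vertex $v$ by a *track* $(v,1)\to\dots\to(v,d)$. Replace each edge $uv$ by the edge $(u,\ell(v)-1)\to(v,\ell(v))$, and each pair $(s,t)$ by $((s,1),(t,d))$. The new instance is layered and has at most $n$ vertices.

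An edge can enter the track of $v$ only at $(v,\ell(v))$, and can leave it only there or later. So the demand paths of the two instances correspond bijectively. Moreover, a new demand path that meets the track of $v$ contains $(v,\ell(v))$. In any integral or fractional multicut, we may therefore move all weight on this track to $(v,\ell(v))$. Hence the minimum multicut and $F$ are both unchanged. □

We note that the true exponent for layered instances lies between $1/5$ and $1/4$. By [5, Theorem 2], every instance has a multicut of size $F^{3/2}n^{o(1)}$. That theorem does not allow terminals to be deleted, so one first attaches new terminals of weight zero. Now argue as in [8, Theorem 3.1], and suppose an instance with $d$ layers has ratio $g$. Deleting the vertices with $x_v\ge1/d$ shows that $g\le d$. Deleting a smallest layer shows that $gF\le n/d$. Together with $g^2\le Fn^{o(1)}$, these give $g^4\le n^{1+o(1)}$. We leave open the exact exponent, and also how far beyond the range of Theorem 3.2 the formula $(1+o(1))\ln(n\mu)$ remains valid.

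## References

[1] A. Agarwal, N. Alon, and M. Charikar, *Improved approximation for directed cut problems*, in STOC 2007, pp. 671–680.

[2] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. USA, 32 (1946), pp. 331–332.

[3] G. Bodwin and G. Hoppenworth, *Folklore sampling is optimal for exact hopsets: confirming the $\sqrt n$ barrier*, in FOCS 2023. arXiv:2304.02193.

[4] G. Bodwin, G. Hoppenworth, and O. Trabelsi, *Bridge girth: a unifying notion in network design*, in FOCS 2023. arXiv:2212.11944.

[5] G. Bodwin and L. Samborska, *Improved upper bounds for the directed flow-cut gap*, arXiv:2604.03412, 2026.

[6] J. Chuzhoy and S. Khanna, *Polynomial flow-cut gaps and hardness of directed cut problems*, J. ACM, 56 (2009).

[7] A. Gupta, *Improved results for directed multicut*, in SODA 2003, pp. 454–455.

[8] M. Hajiaghayi and F. T. Leighton, *On the max-flow min-cut ratio for directed multicommodity flows*, Theoret. Comput. Sci., 352 (2006).

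[9] W. Hesse, *Directed graphs requiring large numbers of shortcuts*, in SODA 2003.

[10] T. Leighton and S. Rao, *Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms*, J. ACM, 46 (1999), pp. 787–832.

[11] L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Math., 13 (1975), pp. 383–390.

[12] M. Saks, A. Samorodnitsky, and L. Zosin, *A lower bound on the integrality gap for minimum multicut in directed networks*, Combinatorica, 24 (2004), pp. 525–530.

[13] J. D. Ullman and M. Yannakakis, *High-probability parallel transitive-closure algorithms*, SIAM J. Comput., 20 (1991), pp. 100–125.
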